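# A Sharp Low-Degree Phase Transition in CAViaR Model Selection

Claude

*Autonomous unpublished manuscript*

**Keywords:** CAViaR model | heteroskedasticity | low-degree method | model selection

**ABSTRACT**

Latent quantile lags make the conditional autoregressive value at risk (CAViaR) model nonconvex. We ask how much data this costs a feasible selection method, in a linear model with $d$ quantile lags and $s$ active regressors among $p$. The answer depends on the relative oscillation $\rho<1$ of the lag polynomial and the relative oscillation $\delta<1$ of the conditional density. Assume bounded quantiles, a restricted eigenvalue condition, and active coefficients of order $s^{-1/2}$, and ignore logarithmic factors. Exhaustive search then finds the active set, up to $o(s)$ errors, from $s+d$ observations. If $\rho^2+\delta^2<1$, an iterated two-step regression does the same in polynomial time. If $\rho^2+\delta^2>1$, $p\gg s^2$, and the density level is below an explicit constant, there are stationary processes satisfying the same assumptions for which statistics of low coordinate degree cannot detect the signal at sample sizes between $s+d$ and $s\sqrt d$. For exogenous regressors with bounded spectra and covariances, a semidefinite program succeeds with $s\sqrt d+d$ observations, which matches this bound. The lower bound concerns low-degree statistics and is not a proof of hardness for all polynomial-time algorithms.

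## 1 | Introduction

The CAViaR model of Engle and Manganelli (2004) describes tail risk by a recursion for one conditional quantile and leaves the rest of the distribution unspecified. It has been extended to systems of quantiles by White, Kim, and Manganelli (2015) and to expected shortfall by Patton, Ziegel, and Chen (2019). Since the lagged quantiles are unobserved, its objective function is nonconvex. Recent work still starts the optimization from thousands of random points; see Cai, Tan, and He (2026).

A natural remedy, familiar from Hannan and Rissanen (1982), is to estimate the latent series first and then use it as a regressor. Xiao and Koenker (2009) applied this idea to conditional quantiles, while Chen and Chan (2011) and Wilms et al. (2023) combined it with sparsity in ARMA models. Cai, Fang, and Tian (2024) proposed a two-step adaptive Lasso for CAViaR models with high orders or many regressors. Their oracle theory holds the dimensions fixed and assumes a $\sqrt T$-consistent first step.

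This leaves open whether a usable first step can be computed when both dimensions grow. With observed regressors, convex programming selects a sparse quantile regression from nearly as few observations as there are active coefficients (Belloni and Chernozhukov 2011). We show that with latent lags the answer changes across the circle $\rho^2+\delta^2=1$. Under the conditions of Section 2.3, and up to logarithmic factors, the sample sizes for approximate selection are as follows.

| | $\rho^2+\delta^2<1$ | $\rho^2+\delta^2>1$ |
|---|---|---|
| Exhaustive search succeeds at | $s+d$ | $s+d$ |
| A polynomial-time method succeeds at | $s+d$ | $s\sqrt d+d$ (exogenous regressors) |
| Low-degree statistics fail, in the worst case, for | | $s+d\ll T\ll s\sqrt d$ |

For example, when $d=s$ and $p=s^3$, crossing the circle changes $s$ into $s^{3/2}$. The density bounds affect only constants in the statistical theory, but they decide whether this polynomial gap occurs. To our knowledge, no such boundary has been identified for a model with latent lags.

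Several ingredients come from earlier work. Our iteration is a form of pseudo-linear regression. Its convergence condition is related to the positive real condition of Ljung (1977) and the sector conditions of Zames (1966). The reduced form of the model is a row-sparse matrix of rank one. Difficulties with such matrices were studied by Berthet and Rigollet (2013) and Oymak et al. (2015), and Lee, Wu, and Bresler (2018) showed that a dominant coordinate can remove them. A CAViaR model has such a coordinate, namely lag zero. Our construction shows when heteroskedasticity can conceal it.

Hiding a signal by varying the noise level appears in Diakonikolas and Kane (2022), and planting a law along a hidden Gaussian direction appears in Diakonikolas, Kane, and Stewart (2017). Diakonikolas et al. (2026) and Compton and Schramm (2026) study related computational limits for independent data. We use the coordinate degree framework of Hopkins (2018) and Kunisky (2024), with the notion of separation in Bandeira et al. (2022). Our semidefinite constraint adapts d'Aspremont et al. (2007).

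Section 2 presents the model, the procedures, and the two theorems. Section 3 constructs the hard process, and Section 4 concludes. Proofs are given in the Appendices.

## 2 | Model Framework

### 2.1 | Model Setup

We observe $(Y_t,\mathbf X_t)$ for $t=1,\dots,T$. The information set $\mathcal F_t$ increases with $t$ and contains $\mathbf X_t\in\mathbb R^p$, all earlier observations, and the initial quantiles. Let $F_t$ be the distribution function of $Y_t$ given $\mathcal F_t$. The conditional quantile $q_t$, with $F_t(q_t)=\tau$, follows

$$q_t=\alpha^\top\mathbf X_t+\sum_{j=1}^d\beta_jq_{t-j}.\tag{1}$$

The regressors may include a constant and functions of past responses. The initial quantiles are unknown to the statistician. Put $\beta(z)=\sum_j\beta_jz^j$, $B=1-\beta$, and $\mathcal A=\{i:\alpha_i\ne0\}$.

Write $\|\cdot\|$ for the Euclidean and operator norms. On $\mathbb R^T$, let $\langle x,y\rangle_T=x^\top y/T$, with norm $\|\cdot\|_T$. For a real polynomial $b$, let $\|b\|$ be the norm of its coefficients and $|b|_\infty$ its maximum modulus on the unit circle. The lag operator $L$ acts on $\mathbb R^T$ with zero padding, so $\|b(L)\|\le|b|_\infty$. With $X$ the $T\times p$ design matrix and $\mathbf q=(q_1,\dots,q_T)^\top$, model (1) reads

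$$B(L)\mathbf q=X\alpha+\iota,\tag{2}$$

where $\iota$ is the contribution of the $d$ initial quantiles. If these lie in $[-1,1]$, then $\|\iota\|_T\le|B|_\infty\sqrt{d/T}$.

Finally, let $\psi_\tau(v)=\tau-I(v\le0)$, $\mathrm Q_\tau(v)=v\psi_\tau(v)$, and $\mathcal L(f)=T^{-1}\sum_t\mathrm Q_\tau(Y_t-f_t)$. We write $[f]$ for the coordinatewise truncation of $f$ to $[-1,1]$.

### 2.2 | Model Selection Procedures

The constants $\rho,\delta,M,K,s$ of Section 2.3.1 are treated as known. Fix an accuracy $\varepsilon\in(0,1/2)$. Put $R=2/(1-\rho)$ and $J=\lceil C_0\log(1/\varepsilon)\rceil$, where $C_0=C_0(\rho,\delta)$ is sufficiently large.

Let $\Theta$ be the convex set of pairs $\theta=(a,b)$ with $a\in\mathbb R^p$, $\|a\|_1\le2\sqrt s$, $\deg b\le d$, and $|b|_\infty\le1$. The polynomial $b$ may have a constant term. Define

$$g_\theta(f)=Xa+b(L)f.$$

We also use a finite set $\Theta_0$ of pairs. In $\Theta_0$, the vector $a$ is an average of $k_0=\lceil4sK^2/\varepsilon^4\rceil$ vectors from $\{0,\pm2\sqrt s\,\mathbf e_1,\dots,\pm2\sqrt s\,\mathbf e_p\}$. The $d+1$ coefficients of $b$ are multiples of $\varepsilon^2/(d+1)$ in $[-1,1]$.

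If all columns of $X$ have $\|\cdot\|_T$-norm at most $K$, each $\theta\in\Theta$ has a *rounding* $\theta'\in\Theta_0$ with

$$\|g_\theta(f)-g_{\theta'}(f)\|_T\le2\varepsilon^2\quad\text{whenever }\|f\|_T\le1.\tag{3}$$

For $b$, round each coefficient toward zero. For $a$, use Maurey's argument: the average $a'$ of $k_0$ independent draws with mean $a$ has $E\|X(a-a')\|_T^2\le4sK^2/k_0$. The method of conditional expectations finds such an $a'$ in polynomial time.

The first step estimates $\mathbf q$. Our main version is the following.

**Algorithm (iterated regression):**

1. Start from $f=0$.
2. Form the pseudo-responses $y_t=f_t+\psi_\tau(Y_t-f_t)/M$.
3. Minimize $\|y-g_\theta(f)\|_T$ over $\Theta$, round the minimizer to $\theta'$, and replace $f$ by $[g_{\theta'}(f)]$.
4. Perform Steps 2 and 3 a total of $J$ times, and return $\hat{\mathbf q}=f$.

We compare it with two other first steps. Let $\mathcal N$ be the set of sequences obtained from $0$ by at most $J$ updates $f\mapsto[g_\theta(f)]$ with $\theta\in\Theta_0$. *Exhaustive search* minimizes $\mathcal L$ over $\mathcal N$.

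The *semidefinite first step* uses $N=Jd+1$ lags of each regressor. For a $p\times N$ matrix $\Gamma$ with columns $\Gamma_0,\dots,\Gamma_{N-1}$, put $f^\Gamma=\sum_kL^kX\Gamma_k$. Minimize $\mathcal L(f^\Gamma)$ subject to

$$\begin{pmatrix}Z&\Gamma\\ \Gamma^\top&Z'\end{pmatrix}\succeq0,\qquad \operatorname{tr}Z\le1,\qquad\sum_{i,j}|Z_{ij}|\le s,\qquad\operatorname{tr}Z'\le R^2,\tag{4}$$

and return $\hat{\mathbf q}=[f^{\hat\Gamma}]$.

The second step is the same in all cases. It computes $\hat\alpha$ and $\hat B=1-\hat\beta$ as

$$(\hat\alpha,\hat B)\in\arg\min\left\{\|b(L)\hat{\mathbf q}-Xa\|_T:\ \|a\|_1\le\sqrt s,\ b(0)=1,\ \deg b\le d,\ |b|_\infty\le R\right\},\tag{5}$$

and selects regressors by thresholding $\hat\alpha$. Bounds on $|b|_\infty$ are semidefinite constraints. Thus every procedure except exhaustive search consists of convex programs of polynomial size, which we regard as solved exactly.

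### 2.3 | Asymptotic Theory

#### 2.3.1 | Notations and Assumptions

Let $\ell=\log(pT)$. The numbers $\tau\in(0,1)$, $\rho,\delta\in[0,1)$, and $M>0$ are fixed. The letter $C$ denotes positive constants depending only on them.

**Assumptions:**

A1. There is $c>0$ such that $|1-cB|_\infty\le\rho$.

A2. For all $t$, $|q_t|\le1$, and $F_t$ has a density lying between $M(1-\delta)$ and $M(1+\delta)$ on $[-1,1]$.

A3. $|\mathcal A|\le s$ and $\|\alpha\|\le1$.

A4. (Exogeneity.) The $Y_t$ are independent given a $\sigma$-field $\mathcal G$ containing all regressors and initial quantiles, and $\mathcal F_t=\mathcal G\vee\sigma(Y_1,\dots,Y_{t-1})$.

The following design conditions are events, indexed by a number $K\ge1$.

D1. Every column of $X$ has $\|\cdot\|_T$-norm at most $K$.

D2. Whenever $\|v\|_1\le2\sqrt s$, $b(0)=0$, $\deg b\le d$, and $|b|_\infty\le2R$,
$$\|v\|+\|b\|\le K\|Xv+b(L)\mathbf q\|_T+K\{(s+d)/T\}^{1/4}.$$

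D3. For all $i$ and $\omega$, $|\sum_tX_{t,i}e^{\mathrm it\omega}|\le K\sqrt T$. Also, $X^\top X/T$ is entrywise within $K/\sqrt T$ of a matrix of norm at most $K$.

**Remark 1.** Assumptions A1 and A2 are parallel: they bound the relative distance from a constant of the lag polynomial and of the density. A1 implies invertibility, and it holds for some $\rho<1$ exactly when $\operatorname{Re}B>0$ on the unit circle. If $\sum_j|\beta_j|<1$, one may take $\rho=\sum_j|\beta_j|$. In a scale model, the density at the quantile is inversely proportional to volatility, so $\delta$ measures heteroskedasticity. D2 is a restricted eigenvalue version of the nonsingularity condition in Cai, Fang, and Tian (2024). Only the semidefinite first step needs A4 and D3.

#### 2.3.2 | The Phase Transition

**Theorem 1.** *(Upper bounds) Suppose that A1–A3 hold and $T\ge K^2\varepsilon^{-7}n\ell$. Consider any of the following first steps:*

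1. *iterated regression, with $n=s+d$, provided that $\rho^2+\delta^2<1$;*
2. *exhaustive search, with $n=s+d$;*
3. *the semidefinite first step, with $n=s\sqrt d+d$, provided that A4 holds.*

*Then, outside an event of probability at most $\varepsilon$, conditions D1 and D2 (and D3 in case 3) imply*
$$\|\hat{\mathbf q}-\mathbf q\|_T\le C\varepsilon\qquad\text{and}\qquad\|\hat\alpha-\alpha\|+\|\hat\beta-\beta\|\le CK\varepsilon.$$
*If also $|\alpha_i|\ge a_0/\sqrt s$ on $\mathcal A$, thresholding $|\hat\alpha_i|$ at $a_0/(2\sqrt s)$ misclassifies at most $C(K\varepsilon/a_0)^2s$ regressors.*

For the converse, say that a statistic has *coordinate degree* at most $D$ if it has the form

$$\Psi=\sum_{I\subseteq\{1,\dots,p\},\ |I|\le D}\Psi_I(Y_1,\dots,Y_T,X_I).$$

Here $X_I$ consists of the columns indexed by $I$, and each $\Psi_I$ is square integrable under the null law $P_0$ below. Each term may be an arbitrary function of the whole response series and of $D$ whole regressor series. The class contains all marginal screening scores and all polynomials of degree $D$ in $X$, with square-integrable functions of the responses as coefficients.

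**Theorem 2.** *(Lower bound) Suppose that $\rho^2+\delta^2>1$ and $M(1+\delta)<\min(\tau,1-\tau)$. Let $T\to\infty$, with $s^2/p\to0$, $D\ge1$, and*
$$(s+d)\,\ell^{9}\le T\le s\sqrt{d/D}\;\ell^{-9}.\tag{6}$$
*For large $T$, there are laws $P_0$ and $P_1$ with the following properties.*

1. *Under $P_0$, the responses are i.i.d. and independent of $X$, whose entries are i.i.d. standard normal. Under $P_1$, $\beta$ is random, $\mathcal A$ is a uniform subset of size $s$, and $\alpha_i=1/(\kappa\ell^2\sqrt s)$ on $\mathcal A$, for a constant $\kappa$. Given $(\alpha,\beta)$, the data come from a strictly stationary and ergodic CAViaR process satisfying A1–A4. With $P_1$-probability tending to one, D1–D3 hold with $K=\ell^5$.*

2. *Let $P$ be any of $P_1$, $P_1(\cdot\mid i\in\mathcal A)$, and $P_1(\cdot\mid i\notin\mathcal A)$. Uniformly over $i$ and over statistics $\Psi$ of coordinate degree at most $D$ with finite variances,*
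$$|E_P\Psi-E_{P_0}\Psi|\le o(1)\,\{\operatorname{sd}_P(\Psi)+\operatorname{sd}_{P_0}(\Psi)\}.$$

3. *Suppose a selection rule satisfies $|\hat{\mathcal A}|\le2s$ and $|\hat{\mathcal A}\cap\mathcal A|\ge s/2$ with $P_1$-probability tending to one. Then $O(Ts)$ further operations give a test of $P_0$ against $P_1$ whose error probabilities tend to zero.*

**Remark 2.** Part 2 says that the mean of a low-degree score is the same, relative to these standard deviations, whether regressor $i$ is active, is inactive, or there is no signal at all. Part 3 says that selection is at least as hard as detection. Failure at polylogarithmic degree is standard evidence against polynomial-time algorithms, but that implication is a conjecture, and neither theorem uses it.

**Remark 3.** The bounds match up to powers of $\ell$, which we have not optimized. Apply Theorem 1 to $P_1$ with $\varepsilon=\ell^{-8}$. Exhaustive search makes $o(s)$ selection errors once $T$ exceeds $s+d$ by a fixed power of $\ell$. The semidefinite method does so once $T$ exceeds $s\sqrt d+d$ by that power. The gap is polynomial when $d=s^\gamma$ with $0<\gamma<2$ and $p$ is polynomial in $s$.

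## 3 | A Least Favorable Example

We now construct $P_1$. Throughout, the conditions of Theorem 2 hold and $T$ is large. Note that (6) implies $d\ge\ell^{36}$ and $D\le s/2$. Choose $r\in(0,\rho)$ with $r^2+\delta^2>1$, and put

$$\lambda=\frac{r^2}{1-r^2},\qquad\vartheta=\frac{1-\delta^2}{\delta^2},\qquad\nu^2=\frac{1-\delta}{\delta^2},\qquad m=\lfloor d/\ell^6\rfloor.$$

The inequality $r^2+\delta^2>1$ is equivalent to $\vartheta<\lambda$.

**The lag polynomial.** We draw $\beta$ from the following lemma, proved in Appendix B.

**Lemma 1.** *There is a random real polynomial $\beta(z)=\sum_{j=1}^d\beta_jz^j$ such that*

(i) *$|\lambda+\beta|^2=\lambda(1+\lambda)+O(T^{-3})$, uniformly on the unit circle and over realizations;*

(ii) *$E\exp|\sum_jv_j\beta_j|\le\exp(C\|v\|/\sqrt m+C\|v\|^2/m)$ for every fixed $v\in\mathbb R^d$.*

By (i), $1-(1-r^2)B=(1-r^2)(\lambda+\beta)$ has modulus $r+o(1)$, so A1 holds. Integrating and rearranging (i) give, respectively,

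$$\sum_j\beta_j^2=\lambda+O(T^{-3}),\qquad(1-\beta)(\lambda+\bar\beta)=(1+\lambda)\bar\beta+O(T^{-3}),\tag{7}$$

where the bar denotes complex conjugation on the circle. Put $W_j=\beta_j/\lambda$. Then $\vartheta\sum_jW_j^2\to\vartheta/\lambda<1$.

**The quantile and its density.** Let $\zeta_t$, $t\in\mathbb Z$, be i.i.d. and independent of $\beta$. Each equals $0$ with probability $\delta$ and $\pm1$ with probability $(1-\delta)/2$ each. Consider the following recursion, which runs backward in time:

$$S_t=\sum_{j=1}^dW_jz_{t+j},\qquad w_t=\max\{-\ell,\min(S_t,\ell)\},\qquad z_t=\mu_t-w_t,$$

$$(\mu_t,h_t)=\begin{cases}\big(w_t/\delta,\ M(1-\delta)\big),&\zeta_t=0,\\[2pt] \big(\zeta_t\sqrt{1+w_t^2}/\delta,\ M(1-w_t/\mu_t)\big),&\zeta_t=\pm1.\end{cases}$$

In every case $|h_t/M-1|\le\delta$, $h_t\mu_t=Mz_t$, and $|\mu_t|+|z_t|\le C\ell$. Let $E_\zeta$ average over $\zeta_t$ with $w_t$ fixed. Direct calculation gives

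$$E_\zeta z_t=0,\qquad E_\zeta z_t^2=\vartheta w_t^2+\nu^2,\qquad E_\zeta h_t=M(1-\delta^2),\qquad E_\zeta(h_t\mu_t)=0.\tag{8}$$

The recursion has a stationary solution. Indeed, $\mu_t$ is $\delta^{-1}$-Lipschitz in $w_t$ and has mean $w_t$, so two inputs satisfy $E_\zeta(z_t-z_t')^2\le\vartheta(w_t-w_t')^2$. Given $\beta$, consider the Hilbert space of square-integrable sequences $z_t=\mathsf z(\zeta_t,\zeta_{t+1},\dots)$ with $E(z_t\mid\zeta_{t+1},\zeta_{t+2},\dots)=0$. Such sequences are serially uncorrelated. Hence the recursion contracts squared distances by the factor $\vartheta\sum_jW_j^2<1$, and we take its fixed point. This contraction is the source of the boundary $\rho^2+\delta^2=1$.

**The responses.** Set $q_t=\mu_t/\ell^2$. Given all other variables, let the $Y_t$ be independent with densities

$$f_t(y)=\begin{cases}\tau-h_t(1+q_t),&-2\le y<-1,\\ h_t,&-1\le y\le1,\\ 1-\tau-h_t(1-q_t),&1<y\le2.\end{cases}$$

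These values are positive because $|q_t|\le C/\ell$. On $[-1,1]$, the distribution function is $\tau+h_t(y-q_t)$, so A2 holds.

By (8), $f_0:=E_\zeta f_t$ is one fixed density, whatever the value of $w_t$. Consequently, the responses are i.i.d. with density $f_0$ and are independent of $\beta$. This holds even though $E_\zeta q_t=w_t/\ell^2$ varies with $w_t$. The law of iterated expectations would forbid such behavior for a conditional mean.

**The regressors.** Draw $\mathcal A$ uniformly and let $\mathbf G_t$ be i.i.d. $N(0,I_p)$, independently of everything above. With $\bar\alpha=\mathbf 1_{\mathcal A}/\sqrt s$ and $\kappa=50/\nu+1$, set

$$u_t=\kappa\Big(\mu_t-\sum_j\beta_j\mu_{t-j}\Big),\qquad\mathbf X_t=u_t\bar\alpha+(I_p-\bar\alpha\bar\alpha^\top)\mathbf G_t,\qquad\alpha=\frac{\bar\alpha}{\kappa\ell^2}.$$

Then (1), A3, and A4 hold exactly. Given $(\alpha,\beta)$, the process is a time-invariant function of an i.i.d. sequence, so it is stationary and ergodic. Since $q_t$ is a function of present and past regressors, it is also the conditional quantile given the infinite observable past. This defines $P_1$. Under $P_0$, the responses have the same density $f_0$.

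The second identity in (7) explains the difficulty. Without truncation, it makes $u_t$ essentially proportional to $S_t$, which involves only $z_{t+1},\dots,z_{t+d}$. The lag-zero association between $Y_t$ and $\mathbf X_t$ disappears, and the remaining association is spread over $d$ lags with unknown signs.

## 4 | Conclusion

We have located the boundary at which latent quantile lags become costly, in the low-degree sense, over the class defined by A1–A3. Inside the circle $\rho^2+\delta^2=1$, an iterated two-step regression needs about as many observations as there are active coefficients. Outside it, low-degree statistics can fail up to $s\sqrt d$ observations, and a semidefinite program attains this order for exogenous regressors.

The results concern approximate selection and the worst case over the class. The hard lag polynomials have many small coefficients, so Theorem 2 says nothing about the subclass $\sum_j|\beta_j|<1$. The behavior on the circle itself remains open, as does a reduction from a standard hard problem.

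## Appendix A: Proofs of Main Theorems

We use the standard Azuma–Hoeffding, bounded differences, symmetrization, and contraction inequalities; see Boucheron, Lugosi, and Massart (2013).

**Proof of Theorem 1.** Put $b_*=1-cB$ and $\theta_*=(c\alpha,b_*)$. Since $|1-c|=|b_*(0)|\le\rho$, we have $\theta_*\in\Theta$ and $|B|_\infty\le R$. By (2),
$$g_{\theta_*}(f)-\mathbf q=b_*(L)(f-\mathbf q)-c\iota.$$
As $\sqrt{d/T}\le\varepsilon^3$, it follows that

$$\|g_{\theta_*}(f)-\mathbf q\|_T\le\rho\|f-\mathbf q\|_T+2\varepsilon^3.\tag{9}$$

Define $\xi_t(f)=F_t(f_t)-I(Y_t\le f_t)$ and the excess check risk
$$\Phi(f)=\frac1T\sum_t\int_{q_t}^{f_t}\{F_t(y)-\tau\}\,dy.$$
By A2 and the monotonicity of $F_t$,

$$\tfrac12M(1-\delta)\|[f]-\mathbf q\|_T^2\le\Phi(f)\le\|f-\mathbf q\|_T.\tag{10}$$

Cases 1 and 2 use the following lemma.

**Lemma 2.** *Fix $\eta>0$, and let $T\ge K^2\varepsilon^{-7}(s+d)\ell$. Outside an event of probability at most $1/T$, D1 implies that, for all $f\in\mathcal N$ and $\theta,\theta'\in\Theta$,*
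$$\langle\xi(f),g_\theta(f)-g_{\theta'}(f)\rangle_T\le\eta\|g_\theta(f)-g_{\theta'}(f)\|_T^2+C_\eta\varepsilon^2,$$
$$|\mathcal L(f)-\mathcal L(\mathbf q)-\Phi(f)|\le\eta\|f-\mathbf q\|_T^2+C_\eta\varepsilon^2.$$

*Case 1.* Let $f\in\mathcal N$ be the current iterate, and put $\Delta=\|f-\mathbf q\|_T\le2$. Write $F_t(f_t)-\tau=\bar h_t(f_t-q_t)$, where $|\bar h_t/M-1|\le\delta$. The pseudo-response is then

$$y=\mathbf q+x+\xi(f)/M,\qquad x_t=(1-\bar h_t/M)(f_t-q_t),\qquad\|x\|_T\le\delta\Delta.$$

Let $\theta$ be the minimizer in Step 3, and put $v=g_\theta(f)-\mathbf q$ and $x'=g_{\theta_*}(f)-\mathbf q$. Since $g_\theta(f)$ is the projection of $y$ on a convex set containing $g_{\theta_*}(f)$,

$$\langle v-x,v-x'\rangle_T\le\langle\xi(f),v-x'\rangle_T/M.$$

We also have the identity

$$2\langle v-x,v-x'\rangle_T=\|v\|_T^2+\|v-x-x'\|_T^2-\|x\|_T^2-\|x'\|_T^2.$$

Combining these with Lemma 2 gives

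$$\|v\|_T^2\le\|x\|_T^2+\|x'\|_T^2+(4\eta/M)(\|v\|_T^2+\|x'\|_T^2)+C\varepsilon^2.$$

By (9), $\|x'\|_T^2\le\rho^2\Delta^2+C\varepsilon^3$. Rounding adds at most $2\varepsilon^2$ to the error, and truncation does not increase it. For $\eta$ small enough, the next error therefore satisfies

$$\Delta_{\rm new}^2\le\tfrac12(1+\rho^2+\delta^2)\Delta^2+C\varepsilon^2.$$

After $J$ steps, $\|\hat{\mathbf q}-\mathbf q\|_T\le C\varepsilon$.

*Case 2.* Apply the rounding of $\theta_*$ in each of $J$ updates. By (3) and (9), this produces $f^\circ\in\mathcal N$ with $\|f^\circ-\mathbf q\|_T\le\rho^J+C\varepsilon^2\le C\varepsilon^2$. Since $\mathcal L(\hat{\mathbf q})\le\mathcal L(f^\circ)$, Lemma 2 and (10) give

$$\{M(1-\delta)/2-\eta\}\|\hat{\mathbf q}-\mathbf q\|_T^2\le C\varepsilon^2.$$

Take $\eta=M(1-\delta)/4$.

*Case 3.* Condition on $\mathcal G$ and assume D3. The polynomial $\Pi=c\sum_{k<J}b_*^k$ has degree less than $N$, satisfies $\|\Pi\|\le|\Pi|_\infty\le R$, and obeys $\Pi B=1-b_*^J$. Identify $\Pi$ with its coefficient vector. Then $\Gamma_*=\alpha\Pi^\top$ satisfies (4), with $Z=\alpha\alpha^\top$ and $Z'=\Pi\Pi^\top$. By (2),
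$$f^{\Gamma_*}=\mathbf q-b_*(L)^J\mathbf q-\Pi(L)\iota,$$
so $\Phi(f^{\Gamma_*})\le C\varepsilon^3$ by (10).

Let $\sigma$ be a vector of $T$ independent random signs. Symmetrization, contraction, and (10) yield

$$E\|\hat{\mathbf q}-\mathbf q\|_T^2\le C\varepsilon^3+CE\sup_\Gamma|\langle\sigma,f^\Gamma\rangle_T|.$$

Let $H_i$ be the $T\times N$ matrix of lags of the $i$th column of $X$, and let $\Xi$ have rows $\sigma^\top H_i/T$. Factor the block matrix in (4) as a Gram matrix and apply the Cauchy–Schwarz inequality. This gives

$$\langle\sigma,f^\Gamma\rangle_T^2=\{\operatorname{tr}(\Gamma^\top\Xi)\}^2\le R^2\operatorname{tr}(Z\,\Xi\Xi^\top).$$

The mean of $\Xi\Xi^\top$ is $T^{-2}\sum_k(L^kX)^\top L^kX\preceq NX^\top X/T^2$. By D3 and (4), it contributes at most $(N/T)(K+Ks/\sqrt T)$ to the trace.

D3 also gives $\|H_i\|\le K\sqrt T$, so $H_iH_j^\top$ has Frobenius norm at most $K^2T\sqrt N$. A centered quadratic form in independent signs has exponential tails at the scale of its Frobenius norm, by the Hanson–Wright inequality. Hence
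$$E\max_{i,j}|(\Xi\Xi^\top-E\,\Xi\Xi^\top)_{ij}|\le CK^2\ell\sqrt N/T.$$
Since $\sum|Z_{ij}|\le s$, $d\le T$, and $J\le C/\varepsilon$,

$$E\sup_\Gamma\langle\sigma,f^\Gamma\rangle_T^2\le CK^2J\ell\,(d+s\sqrt d)/T\le C\varepsilon^6.$$

Thus $E\|\hat{\mathbf q}-\mathbf q\|_T^2\le C\varepsilon^3$, and Markov's inequality gives the bound on $\hat{\mathbf q}$.

*The second step.* The pair $(\alpha,B)$ is feasible in (5), with value at most $C\varepsilon$. Therefore $\|\hat B(L)\mathbf q-X\hat\alpha\|_T\le C\varepsilon$. Subtracting (2) gives
$$\|X(\hat\alpha-\alpha)+(\hat\beta-\beta)(L)\mathbf q\|_T\le C\varepsilon,$$
and D2 bounds the coefficient errors. Each misclassified regressor contributes at least $a_0^2/(4s)$ to $\|\hat\alpha-\alpha\|^2$, which proves the last claim. □

**Proof of Theorem 2.** We need three lemmas. The first will be applied conditionally on the lag polynomials.

**Lemma 3.** *Let $(z_t,z_t')$ be reverse-time martingale differences for a common filtration, bounded by $C\ell$ and indexed by $n\le3T$ consecutive integers. For every fixed $n\times n$ matrix $A$,*
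$$E\exp\Big(\sum_{t\ne t'}A_{tt'}z_tz'_{t'}\Big)\le\exp(C\ell^6n\|A\|^2).$$
*Consequently, the sum exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(C\ell^6n\|A\|^2)\}$.*

**Lemma 4.** *The event $\mathcal E=\{w_t=S_t\text{ for }1-d\le t\le T\}$ satisfies $P_1(\mathcal E)\to1$.*

**Lemma 5.** *With $P_1$-probability tending to one, D1–D3 hold with $K=\ell^5$, and $\|u\|_T>20$.*

Part 1 follows from Section 3 and Lemma 5. Write $u=(u_1,\dots,u_T)^\top$, and similarly $S$ and $Y$. On $\mathcal E$ we have $\mu_t=\lambda^{-1}\{\lambda+\beta(L^{-1})\}z_t$ for $1-d\le t\le T$. Thus (7) gives

$$\|u-\kappa(1+\lambda)S\|\le T^{-2}\quad\text{on }\mathcal E.\tag{11}$$

We prove part 2 in three steps.

*Step 1: two draws from the posterior.* Let $(\beta,\zeta)$ and $(\beta',\zeta')$ be conditionally independent draws from the law of $(\beta,\zeta)$ given $Y$. Primes denote quantities computed from the second draw. Since $Y$ has density $\prod_tf_0(y_t)$, the joint law of the two draws has density

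$$\prod_{t=1}^Tk_t,\qquad k_t=\int\frac{f_t(y)f_t'(y)}{f_0(y)}\,dy,$$

with respect to the product of the two priors.

The factor $k_t$ is measurable with respect to $\mathcal H_t=\sigma(\beta,\beta',\zeta_j,\zeta_j':j\ge t)$. Because $E_\zeta f_t=f_0$, its average over $\zeta_t$ alone equals one, as does its average over $\zeta_t'$ alone. Integrating out the times $1,2,\dots$ in turn shows that the density on $\mathcal H_t$ is $\prod_{j=t}^Tk_j$.

It follows that $\beta$ and $\beta'$ are independent. Moreover, given $\mathcal H_{t+1}$, each of $\zeta_t$ and $\zeta_t'$ has its prior law. By (8), $(z_t,z_t')$ are reverse-time martingale differences for $(\mathcal H_t)$.

*Step 2: the overlap.* By (11), on $\mathcal E\cap\mathcal E'$,
$$u^\top u'\le1+\kappa^2(1+\lambda)^2S^\top S'=1+z^\top Az'.$$
Here $A$ has size at most $T+d$, depends only on $(\beta,\beta')$, and has $\|A\|\le C$. Its diagonal entry $A_{tt}$ is a constant multiple of $\sum_{j:\,1\le t-j\le T}\beta_j\beta_j'$. Given $\beta'$, this is a linear form in $\beta$ whose coefficient vector has norm at most $C$.

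Bound the diagonal part of $z^\top Az'$ by $C\ell^2\sum_t|A_{tt}|$. Apply Lemma 3 to the off-diagonal part, given $(\beta,\beta')$. Then apply Jensen's inequality over $t$ and Lemma 1(ii) to the diagonal bound. Since $m\le T$, we obtain for all $x\ge0$

$$E\big(1_{\mathcal E}1_{\mathcal E'}e^{xu^\top u'}\big)\le\exp\big(Cx\ell^2T/\sqrt m+Cx^2\ell^6T^2/m\big).\tag{12}$$

Now fix $I$ with $|I|=j\le D$, put $x=j/s\le1/2$, and condition on any value of $\mathcal A$ containing $I$. Given $(\beta,\zeta,Y)$, the rows of $X_I$ are independent Gaussian vectors. Row $t$ differs from a standard normal vector only in the direction $\mathbf 1_I/\sqrt j$, where it has law $N(\sqrt x\,u_t,1-x)$. Let $\Lambda^u$ be the resulting likelihood ratio, with $\Lambda^u=1$ if $I$ is empty. A Gaussian integral (Mehler's formula) gives

$$E_{P_0}(\Lambda^u\Lambda^{u'})=(1-x^2)^{-T/2}\exp\left\{\frac{2xu^\top u'-x^2(\|u\|^2+\|u'\|^2)}{2(1-x^2)}\right\}.$$

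The law of $(Y,X_I)$ restricted to $\mathcal E$ has $P_0$-density $\Lambda_I=E(1_{\mathcal E}\Lambda^u\mid Y)$, where the expectation is over $(\beta,\zeta)$. By the last display, (12), and (6),

$$\log E_{P_0}\Lambda_I^2\le Cj\frac{\ell^5T}{s\sqrt d}+Cj\frac{D\ell^{12}T^2}{s^2d}\le\frac{Cj}{\ell^2}.$$

Since $E_{P_0}\Lambda_I=P_1(\mathcal E)$, this yields

$$E_{P_0}(\Lambda_I-1)^2\le e^{Cj/\ell^2}-1+2P_1(\mathcal E^c).\tag{13}$$

*Step 3: decomposing the statistic.* We may assume $E_{P_0}\Psi=0$. Apply the Hoeffding decomposition in the columns of $X$, given $Y$, to each term of $\Psi$, and regroup. We may then assume that $\Psi_I$ integrates to zero in each column of $I$. The terms are centered and orthogonal under $P_0$. The regrouping is also valid $P$-almost surely, because $Y$ and any $D$ columns have an absolutely continuous law with respect to $P_0$.

Given $\mathcal A$, each inactive column is standard normal and independent of all other variables. Thus $\Psi_I$ contributes only when $I\subseteq\mathcal A$. With $\pi_I=P(I\subseteq\mathcal A)$,

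$$|E_P(\Psi1_{\mathcal E})|=\Big|\sum_I\pi_IE_{P_0}\{\Psi_I(\Lambda_I-1)\}\Big|\le\operatorname{sd}_{P_0}(\Psi)\Big\{\sum_{|I|\le D}\pi_I^2E_{P_0}(\Lambda_I-1)^2\Big\}^{1/2}.$$

For each choice of $P$, we have $\pi_I\le(2s/p)^{|I\setminus\{i\}|}$. By (13), the two sets $I\subseteq\{i\}$ contribute $o(1)$ to the last sum. The others contribute at most

$$C\sum_{k\ge1}\binom pk(2s/p)^{2k}e^k\le C\{\exp(4es^2/p)-1\}=o(1).$$

Finally,
$$P(\mathcal E)E_P\Psi=E_P(\Psi1_{\mathcal E})+E_P\{(\Psi-E_P\Psi)1_{\mathcal E^c}\}.$$
The last term is at most $\operatorname{sd}_P(\Psi)P(\mathcal E^c)^{1/2}$ in absolute value. Since $\mathcal E$ is independent of $\mathcal A$, Lemma 4 completes the proof of part 2.

For part 3, we use Proposition 1 of Raskutti, Wainwright, and Yu (2011). An $n\times p$ standard Gaussian matrix $G$ satisfies, with probability at least $1-Ce^{-n/C}$ and for all $v$,

$$\frac{\|v\|}2-C\sqrt{\frac{\log p}n}\|v\|_1\le\frac{\|Gv\|}{\sqrt n}\le3\|v\|+C\sqrt{\frac{\log p}n}\|v\|_1.\tag{14}$$

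Put $v=\mathbf 1_{\hat{\mathcal A}}/\sqrt s$, and reject $P_0$ if $|\hat{\mathcal A}|\le2s$ and $\|Xv\|_T>5$. Under $P_0$, (14) gives $\|Xv\|_T\le3\sqrt2+o(1)<5$ simultaneously for all sets of size at most $2s$.

Under $P_1$, write $Xv=(\bar\alpha^\top v)u+Gv^\perp$, where $G$ has rows $\mathbf G_t^\top$ and $v^\perp=v-(\bar\alpha^\top v)\bar\alpha$. With probability tending to one, $\bar\alpha^\top v\ge1/2$, $\|u\|_T>20$, and $\|Gv^\perp\|_T<5$. The test then rejects. □

## Appendix B: Proofs of Lemmas

**Proof of Lemma 1.** We use two standard facts about Gevrey functions (Rodino 1993, Section 1.4). First, there is a smooth $\phi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$, with $\sup|\phi^{(k)}|\le C^{k+1}(k!)^2$ for all $k$. Second, bounds of this form are preserved, with a different $C$, under composition with $x\mapsto e^{\mathrm ix}$.

Let $U_1,\dots,U_{m-1}$ be independent and uniform on $[-\pi,\pi]$. Define
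$$\varphi(\omega)=\sum_lU_l\,\phi(m\omega/\pi-l),\qquad0\le\omega\le\pi,$$
and extend it to an odd, $2\pi$-periodic smooth function. At most two summands are nonzero at any point. Hence the $k$th derivative of $e^{\mathrm i\varphi}$ is bounded by $C(Cmk^2)^k$. Its Fourier coefficients are real, and the $j$th has modulus at most $C(Cmk^2/|j|)^k$.

Take $k=\lceil\ell\rceil$ and $n=m\lceil\ell^3\rceil$. The coefficients with $|j|\ge n$ have absolute sum at most $Cn(C/\ell)^k=O(T^{-3})$. So the unimodular function $\gamma^\circ=e^{\mathrm in\omega+\mathrm i\varphi}$ is uniformly within $O(T^{-3})$ of a real polynomial $\gamma$ in $e^{\mathrm i\omega}$, of degree less than $2n$ and without a constant term. Set

$$\beta=-\sum_{k=1}^{\lceil\ell^2\rceil}(r\gamma)^k,\qquad\beta^\circ=-\frac{r\gamma^\circ}{1-r\gamma^\circ}.$$

Then $\deg\beta\le d$ and $|\beta-\beta^\circ|_\infty=O(T^{-3})$. Moreover,

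$$\lambda+\beta^\circ=\frac r{1-r^2}\cdot\frac{r-\gamma^\circ}{1-r\gamma^\circ}$$

has squared modulus $r^2/(1-r^2)^2=\lambda(1+\lambda)$. This proves (i).

For (ii), let $v(\omega)=\sum_jv_je^{\mathrm ij\omega}$. Up to $O(T^{-3}\|v\|)$, the sum $\sum_jv_j\beta_j$ equals $\mathcal I=(2\pi)^{-1}\int\bar v\beta^\circ\,d\omega$. Unless $\omega$ is within $\pi/(2m)$ of a multiple of $\pi$, one of the $U_l$ enters $\varphi(\omega)$ with coefficient $\pm1$. In that case $\gamma^\circ(\omega)$ is uniform on the circle, and $E\beta^\circ(\omega)=0$. By the Cauchy–Schwarz inequality, $|E\mathcal I|\le C\|v\|/\sqrt m$.

Changing $U_l$ changes $\beta^\circ$ only on a set $\Omega_l$ of length $O(1/m)$, and each point lies in at most two of these sets. The squared change in $\mathcal I$ is at most $(C/m)\int_{\Omega_l}|v|^2$, and these bounds sum to at most $C\|v\|^2/m$. Therefore $\operatorname{Var}\mathcal I\le C\|v\|^2/m$ and $E|\mathcal I|\le C\|v\|/\sqrt m$. The bounded differences inequality for $|\mathcal I|$ gives (ii). □

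**Proof of Lemma 2.** Suppose that martingale differences $\Upsilon_t$ lie in predictable intervals of length at most $2|g_t|$. Hoeffding's lemma shows that $\exp(\eta\sum\Upsilon_t-\eta^2\sum g_t^2/2)$ is a supermartingale. Hence

$$P\Big(\sum_t\Upsilon_t>\frac\eta2\sum_tg_t^2+\frac x\eta\Big)\le e^{-x}.$$

The elements of $\mathcal N$ are indexed by deterministic strings from $\Theta_0$, and each has $\mathcal F_t$-measurable $t$th coordinate. Apply the inequality with $g=g_\theta(f)-g_{\theta'}(f)$ and $\Upsilon_t=\xi_t(f)g_t$, for $\theta,\theta'\in\Theta_0$. Apply it also to both signs of the centered loss differences, with $g=f-\mathbf q$.

There are at most $3(J+1)|\Theta_0|^{J+2}$ inequalities, and
$$\log|\Theta_0|\le CK^2\varepsilon^{-4}(s+d)\ell\le C\varepsilon^3T.$$
Since $J\le C/\varepsilon$, the choice $x=C\varepsilon^2T$ makes them all hold with probability at least $1-1/T$. On D1, (3) and $\|\xi(f)\|_T\le1$ extend the first bound to $\theta,\theta'\in\Theta$. □

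**Proof of Lemma 3.** Write the sum as $\sum_t(z_ta_t+z_t'a_t')$, where $a_t=\sum_{j>t}A_{tj}z_j'$ and $a_t'=\sum_{j>t}A_{jt}z_j$ are predictable in reverse time. The triangular part of an $n\times n$ matrix $A$ has norm at most $C\log(2n)\|A\|$ (Kwapień and Pełczyński 1970). Thus $\sum_t(a_t^2+a_t'^2)\le C\ell^4n\|A\|^2$ for every realization. The $t$th increment is bounded by $C\ell(|a_t|+|a_t'|)$, so the Hoeffding supermartingale gives the first claim. Rescaling $A$ and applying Markov's inequality gives the second. □

**Proof of Lemma 4.** By Lemma 1(ii) and a union bound, $\max_jW_j^2\le C\ell^2/m\le C\ell^8/d$ with probability tending to one. Condition on such a $\beta$. The realized and predictable variations of $S_t$ are

$$\hat V_t=\sum_jW_j^2z_{t+j}^2,\qquad V_t=\sum_jW_j^2(\vartheta w_{t+j}^2+\nu^2).$$

For each $t$, the two inequalities

$$|\hat V_t-V_t|\le1,\qquad\Big|\sum_jW_j^2(S_{t+j}^2-\hat V_{t+j})\Big|\le1\tag{15}$$

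fail with probability at most $Ce^{-\ell^2}$. For the first, use Azuma's inequality: the squared increment bounds sum to at most $C\ell^{12}/d$. The second expression is the off-diagonal part of a quadratic form in at most $2d$ of the $z$'s, whose matrix has norm at most $C\max_jW_j^2$. Lemma 3 applies with $\ell^6n\|A\|^2\le C\ell^{22}/d$. Both bounds suffice because $d\ge\ell^{36}$.

With probability tending to one, (15) therefore holds for all $1-d\le t\le T+\lceil\ell\rceil d$. Since $|w_t|\le|S_t|$, it implies

$$V_t\le\Big(\vartheta\sum_jW_j^2\Big)\max_{1\le j\le d}V_{t+j}+C$$

whenever $t$ and $t+d$ are in this range. The factor in parentheses is bounded away from one, and $V_t\le C\ell^2$ always. Iterating $\lceil\ell\rceil$ times gives $V_t\le C$ for $1-d\le t\le T$.

Freedman's (1975) inequality states that a martingale $S$ with increments at most $b$ and predictable variation $V$ satisfies
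$$P(|S|>x,\ V\le v)\le2\exp\{-x^2/(2v+2bx)\}.$$
The increments of $S_t$ are at most $C\ell^5/\sqrt d\le1/\ell$. Hence $P(|S_t|>\ell,\ V_t\le C)\le2e^{-\ell^2/C}$, and a union bound finishes the proof. □

**Proof of Lemma 5.** All statements below hold with probability tending to one. Concentration bounds are applied to forms in $z$, given $\beta$, and the resulting events are then intersected with $\mathcal E$.

*A lower bound for filters.* Let $g$ be a real polynomial with $\deg g\le d$ and $|g|_\infty\le1$. On $\mathcal E$, for $d<t\le T$, we have $g(L)\mu_t=\tilde g(L)z_t$. The two-sided filter $\tilde g=g(1+\bar\beta/\lambda)$ has lags in $[-d,d]$. By Lemma 1(i), $\|\tilde g\|\ge\|g\|$ and $|\tilde g|_\infty\le C$.

The diagonal part of $\sum_{d<t\le T}\{\tilde g(L)z_t\}^2$ is at least $\|g\|^2\sum_{2d<t\le T-d}z_t^2$. By (8) and Azuma's inequality, this is at least $\|g\|^2\nu^2T/2$.

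For the off-diagonal part, apply Lemma 3 on a $1/T$-net of the polynomials $g$ in the norm $|\cdot|_\infty$, of size at most $(3T)^{d+1}$. The resulting bound is $C\ell^3\sqrt{Td\ell}$, and leaving the net changes the form by at most $C\ell^2$. By homogeneity, every $g$ of degree at most $d$ satisfies

$$\frac1T\sum_{d<t\le T}\{g(L)\mu_t\}^2\ge\frac{\nu^2}2\|g\|^2-\ell^4\sqrt{d/T}\,|g|_\infty^2.\tag{16}$$

Taking $g=\kappa B$ and using (6) gives $\|u\|_T^2\ge\kappa^2\nu^2/2-o(1)>400$.

*Condition D2.* Take $v$ and $b$ as in D2, and put $\Delta=\|Xv+b(L)\mathbf q\|_T$. On the rows $t>d$,

$$Xv+b(L)\mathbf q=g(L)\mu+Gv^\perp,\qquad g=\kappa(\bar\alpha^\top v)B+b/\ell^2.$$

Here $|\bar\alpha^\top v|\le2$, $|g|_\infty\le C$, and $\|v^\perp\|_1\le4\sqrt s$. Project these rows on a subspace of dimension $T-2d-1$ orthogonal to $\mu,L\mu,\dots,L^d\mu$. Since $G$ is independent of $\mu$, the projected matrix is standard Gaussian. The lower bound in (14) gives
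$$\|v^\perp\|\le C\Delta+C\sqrt{s\ell/T}.$$
The upper bound in (14) gives the same estimate for $\|Gv^\perp\|_T$. Then (16) yields

$$\|g\|\le C\Delta+C\ell^2\{(s+d)/T\}^{1/4}.$$

Finally, $\kappa\bar\alpha^\top v=g(0)$ and $b=\ell^2\{g-g(0)B\}$. Hence $\|v\|+\|b\|\le\|v^\perp\|+C\ell^2\|g\|$, which proves D2 with $K=\ell^5$.

*Conditions D3 and D1.* By (11), $|u_t|\le C\ell$ on $\mathcal E$. Also, $\sum_tu_te^{\mathrm it\omega}$ is within $O(1)$ of a linear form in $z$ whose coefficient vector has norm $O(\sqrt T)$. Azuma's inequality bounds it by $C\ell^2\sqrt T$ at $T^2$ equally spaced frequencies. Its derivative is at most $C\ell T^2$, so the bound extends to all $\omega$. The same argument, with Gaussian tails, applies to all columns of $G(I_p-\bar\alpha\bar\alpha^\top)$. This proves the first part of D3.

Given $u$ and $\mathcal A$, Gaussian and chi-square tail bounds show that $X^\top X/T$ is entrywise within $C\ell^2/\sqrt T$ of
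$$I_p+(\|u\|_T^2-1)\bar\alpha\bar\alpha^\top,$$
which has norm at most $C\ell^2$. This proves the second part of D3. Condition D1 follows from the first part by Parseval's identity. □
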